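# Learning Truthfully in Linear Bandits Using Stationary Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study welfare maximization in linear bandits when the rewards are the values of strategic agents with multi-dimensional private types. Truthful bidding must maximize each agent's expected utility exactly, in every environment. Babaioff, Kleinberg and Slivkins (2013) introduced this problem for pay-per-click auctions, and their work left open whether sublinear regret is possible. We give an exactly truthful mechanism with regret $O(d^{5/4}\sqrt T\log^3T)$ on every compact action set in $\mathbb R^d$. Up to logarithms, this is optimal in $T$ and within a factor $d^{1/4}$ of the minimax regret without incentives. The main ingredient is a Markov chain that uses the noise of the observations as its own randomness, so that it preserves a Gibbs measure of the *unknown* parameter. The learner explores only while this chain is stationary, up to a very small error. A second construction removes the effect of that error on incentives within the fixed horizon.

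## 1 Introduction

Suppose a platform repeatedly chooses a page layout, and each advertiser has several ads with different private values per click. The platform must learn the click rates from its own choices and must elicit the values from the advertisers. An advertiser who misreports changes both what is explored and what is exploited.

When each agent has one private number, truthfulness requires only a monotone allocation, and $\tilde O(\sqrt T)$ regret is attainable (Babaioff et al., 2015). With several private numbers, the expected allocation must be the gradient of a convex function of the bid (Rochet, 1987). This imposes exact identities on its partial derivatives, and every exploration round enters them. Babaioff et al. (2013) found a rule that satisfies these identities and can improve on random allocation, but it has no sublinear regret guarantee.

We solve the problem for linear bandits, which include pay-per-click auctions with one or many slots. The mean of a Gibbs measure proportional to $e^{\eta\langle\theta,x\rangle}$ is a convex gradient in $\theta$. We therefore arrange that each action, taken alone, has such a mean, although $\theta$ is unknown. Sampling from an estimated Gibbs measure would not achieve this. Instead we run a Markov chain whose transition needs only a Gaussian perturbation of $\theta$, and we let the estimation error supply the perturbation.

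Our contributions are the following.

(i) We construct a Markov chain that can be run from noisy bandit feedback and preserves a Gibbs measure of the true parameter. Its relaxation time is $\tilde O(\eta^2+d^2)$ rounds, with no factor of $d$ multiplying $\eta^2$ (Section 4.2). We lower its temperature by selecting from its trajectory, so no round is spent on burn-in (Section 4.3).

(ii) We turn the resulting approximate gradient into an exact one, for bounded rewards and a fixed horizon (Sections 5.1 and 5.2).

(iii) We obtain an exactly truthful mechanism with regret $\tilde O(d^{5/4}\sqrt T)$, whatever the numbers of actions, agents and private parameters (Theorems 5.4 and 5.5).

**Table 1.** Settings and guarantees. Here $K$ is the number of arms.

| | Actions | Types | Exactly truthful | Regret |
|---|---|---|---|---|
| Babaioff et al. (2015) | $K$ arms | scalar | yes | $\tilde O(\sqrt{KT})$ |
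| Babaioff et al. (2013) | $K$ arms | vector | yes | no sublinear bound |
| Agrawal and Goyal (2013) | linear | none | not considered | $\tilde O(d^{3/2}\sqrt T)$ |
| Dani et al. (2008) | linear | none | not considered | $\tilde\Theta(d\sqrt T)$ |
| This paper | linear | vector | yes | $\tilde O(d^{5/4}\sqrt T)$ |

## 2 Related Work

Deterministic mechanisms that are truthful for every click realization have regret of order $T^{2/3}$ (Babaioff et al., 2014). Randomization removes this loss for scalar types (Babaioff et al., 2015). Other work treats several slots (Gatti et al., 2015) and contextual procurement (Chen et al., 2026). Kandasamy et al. (2023) learn general VCG mechanisms with asymptotic truthfulness.

The closest work is Babaioff et al. (2013). They show that, for vector types, truthfulness for every realization essentially forces the allocation to ignore the bids. We adopt their notion of stochastic truthfulness and use their payment rule. Gibbs allocations were used for truthfulness by Huang and Kannan (2012). Dughmi et al. (2017) sample them exactly by Bernoulli factories, using an unbounded number of samples that do not affect the agents' utilities. In our problem every sample is part of the allocation.

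We use the entropic barrier and its exploration distribution (Bubeck and Eldan, 2015), and a cooling schedule like that of Kalai and Vempala (2006). Our chain combines the proximal sampler (Lee et al., 2021) with the local metric of the Dikin walk (Kannan and Narayanan, 2012). Chen et al. (2022) analyze the Euclidean proximal sampler under a Poincaré inequality. Exact sampling from energies with Gaussian noise goes back to Ceperley and Dewing (1999). Signed kernels between statistical models are developed by Lou et al. (2024).

## 3 Problem Formulation: Truthful Mechanisms for Linear Bandits

Let $\mathcal A\subset\mathbb R^d$ be compact and let $T\ge2$ be known. Agent $i\in[n]$ has a private type $b_i$ in a finite-dimensional convex set containing $0$, and reports it once, before the first round.

In round $t$ the mechanism selects $a_t\in\mathcal A$ and observes outcome vectors $o_{t,1},\dots,o_{t,n}$. Their joint law given the past depends only on $a_t$, and $\mathbb E[o_{t,i}\mid a_t]=\Theta_i^\top a_t$. We call these unknown laws the *environment*. Agent $i$ obtains value $\langle b_i,o_{t,i}\rangle$. For all types, the values in a round are nonnegative and sum to at most one.

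With $\theta=\sum_i\Theta_ib_i$, the regret is
$$R(T)=T\max_{a\in\mathcal A}\langle\theta,a\rangle-\mathbb E\sum_{t=1}^T\langle\theta,a_t\rangle .$$
For a pay-per-click auction, $\mathcal A$ is the standard basis and $o_{t,i}$ records the clicks on the ads of agent $i$. For several slots with arbitrary ad–slot click rates, $\mathcal A$ is the set of matchings, with values rescaled.

**Definition 3.1 (Truthfulness).** A mechanism is *truthful* if, in every environment and for all reports of the other agents, reporting $b_i$ maximizes the expected total value of agent $i$ minus her expected payment.

Now consider an ordinary bandit algorithm whose rewards lie in $[0,1]$ and have mean $\langle\theta,a\rangle$.

**Definition 3.2 (Convex potential).** The algorithm has a *convex potential* if there is a differentiable $F$, convex on the set of admissible $\theta$, such that $\mathbb E\sum_ta_t=\nabla F(\theta)$ for all reward distributions with parameter $\theta$.

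**Lemma 3.3.** An algorithm with a convex potential and regret at most $R$ yields a truthful mechanism with regret at most $R+1$. Truthful agents always have nonnegative utility, and expected payments are nonnegative.

Even without incentives, some action sets force regret $\Omega(d\sqrt T)$ for large $T$ (Dani et al., 2008).

**Coordinates.** Parametrize the affine hull of $\mathcal A$ as $a_0+Ux$, and write $d\ge1$ for its dimension. By John's theorem we may assume that the convex hull $\mathcal K$ of the actions contains the unit ball and lies in the ball of radius $d$. After renaming, the mean reward is
$$p(x)=\theta_0+\langle\theta,x\rangle,\qquad \vartheta=(\theta_0,\theta)\in\mathcal P:=\{\vartheta:0\le p\le1\text{ on }\mathcal K\}.$$
A potential $F(\theta)$ in these coordinates gives the potential $T\langle\cdot,a_0\rangle+F(U^\top\cdot)$ in the original ones.

To *play* $x\in\mathcal K$ means to select a random action with mean $x$ and to round its reward randomly to $\{0,1\}$. The algorithm keeps only this coin, which has mean $p(x)$.

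**Conventions.** Set
$$L=\lceil C_0\log T\rceil,\qquad B=\lfloor (T-2)/(4L)\rfloor,\qquad\sigma=16/\sqrt L .$$
A quantity is *negligible* if its magnitude is at most $T^Ce^{-cL}$, for absolute constants $C,c>0$ that do not depend on $C_0$. We take $C_0$ to be a large absolute constant. Then $L$ is large, and every negligible quantity below is at most $T^{-10}$.

If $T<d^{5/2}L^6$, always playing $0$ meets all our bounds. We therefore assume $T\ge d^{5/2}L^6$, which gives $B\ge2d$.

## 4 Exploring with Stationary Actions

**Overview.** In this section the learner makes $B$ *queries*. A query at $x\in\mathcal K$ returns $p(x)$ plus independent $N(0,\sigma^2)$ noise, and $\vartheta\in\mathbb R^{d+1}$ is unrestricted. We want each query to have the mean of a Gibbs measure (Section 4.1). This raises two difficulties: we must move without knowing $\theta$ (Section 4.2), and we must cool without leaving stationarity (Section 4.3).

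### 4.1 Gibbs Measures of the Entropic Barrier

Let $\psi$ be the convex conjugate of $w\mapsto\log\int_{\mathcal K}e^{\langle w,a\rangle}da$, defined on the interior of $\mathcal K$. Write $H(x)=\nabla^2\psi(x)$ and $\|v\|_x^2=v^\top H(x)v$.

Let $\nu_x$ have density proportional to $e^{\langle\nabla\psi(x),a\rangle}$ on $\mathcal K$. By conjugacy, $\nu_x$ has mean $x$ and covariance $H(x)^{-1}$. Our target measures are
$$\mu_w(dx)\propto e^{\langle w,x\rangle-\psi(x)}dx,\qquad \bar x(w)=\mathbb E_{\mu_w}x .$$
The Jacobian of $\bar x$ is the covariance of $\mu_w$, so it is symmetric, positive semidefinite and bounded.

**Lemma 4.1.** For every $w$, we have $\operatorname{Var}_{\mu_w}\langle w,x\rangle\le2d$ and $\max_{x\in\mathcal K}\langle w,x-\bar x(w)\rangle\le2d$.

### 4.2 A Markov Chain Driven by Observation Noise

Given $x$, draw an anchor $z$ and then a vector $u$ by
$$q(z\mid x)=c_d\sqrt{\det H(x)}\,\big(1-4\|z-x\|_x^2\big)_+^{d+2},\qquad \Sigma=d\,H(z),\qquad u\sim N(\Sigma x,\Sigma),$$
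where $c_d$ is a normalizing constant. If $x\sim\mu_w$, the conditional density of $x$ given $(z,u)$ is proportional to
$$x'\mapsto\exp\Big(\langle w+u,x'\rangle-\tfrac12x'^\top\Sigma x'-\psi(x')\Big)\,q(z\mid x').\tag{1}$$
Let $P_w$ be the kernel that draws $(z,u)$ given $x$ and then draws $x'$ from (1).

**Lemma 4.2 (Spectral gap).** The kernel $P_w$ is reversible for $\mu_w$. Its norm on the mean-zero functions of $L^2(\mu_w)$ is at most $1-1/(51d)$.

The parameter $w$ enters (1) only through $w+u$. A Gaussian estimate of $w$ with covariance at most $\Sigma$ is therefore enough to make the transition.

> **Procedure** $\mathrm{Step}(x,\eta,m)$
>
> 1. Draw $z\sim q(\cdot\mid x)$ and set $\Sigma=dH(z)$.
> 2. Query $2m$ independent points $a_1,a_1',\dots,a_m,a_m'\sim\nu_x$. Set $V=\sum_j(a_j-a_j')(a_j-a_j')^\top$. Return $x$ unless $V\succeq mH(x)^{-1}$.
> 3. Compute the least-squares estimate $\hat\theta$ from the $m$ differences of responses. Draw $y\sim N(\eta\hat\theta+\Sigma x,\ \Sigma-2\eta^2\sigma^2V^{-1})$.
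> 4. Return a draw from (1), with $y$ in place of $w+u$.

**Lemma 4.3.** Let $m\ge dL+8\sigma^2\eta^2/d$. Then $\mathrm{Step}$ is well defined and each of its queries has mean $x$. Its output is within negligible total variation distance of $P_{\eta\theta}(x,\cdot)$, uniformly in $x$ and $\vartheta$.

### 4.3 Cooling by Selection

Raising $\eta$ during the run would make the next queries non-stationary. We instead run each stage at a fixed $\eta$, and choose the start of the next stage from the trajectory by rejection sampling. Let $\delta=1/(L\sqrt d)$.

> **Algorithm 1: Stationary exploration**
>
> Draw $X_0\sim\mu_0$. For $r=0,1,\dots$, stopping as soon as $B$ queries have been made:
>
> 1. Set $\eta_r=e^{-L}(1+\delta)^r$ and $m_r=dL+\lceil8\sigma^2\eta_r^2/d\rceil$.
> 2. For $j=1,\dots,L$, obtain $X_j$ from $X_{j-1}$ by $dL$ calls of $\mathrm{Step}(\cdot,\eta_r,m_r)$.
> 3. For $j=0,\dots,L$, query $X_j$ exactly $m_r$ times. Let $E_j$ be $\delta\eta_r$ times the average response.
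> 4. Set $h=\lceil E_0\rceil+1$. Accept each $j\ge1$ independently with probability $\min\{1,e^{E_j-h}\}$. Replace $X_0$ by the first accepted $X_j$, if there is one.

**Lemma 4.4 (Selection).** Suppose stage $r$ starts from $\mu_{\eta_r\theta}$ and uses the exact kernel $P_{\eta_r\theta}$. Then the new $X_0$ is within negligible total variation distance of $\mu_{\eta_{r+1}\theta}$.

The stage lengths are deterministic. Let $x_b$ be the $b$-th query, let $\eta_{(b)}$ be the value of $\eta_r$ in its stage, and set
$$\Gamma(\theta)=\sum_{b=1}^B\bar x(\eta_{(b)}\theta).$$

**Theorem 4.5.** Uniformly over all $\theta_0$ and all $\|\theta\|\le T^2$, the difference $\mathbb E\sum_bx_b-\Gamma(\theta)$ is negligible. Moreover,
$$L\sum_{b=1}^B\min\{1,2d/\eta_{(b)}\}\le C\big(d^{5/4}L^{3/2}\sqrt T+d^{5/2}L^6\big).\tag{2}$$

The exponent arises as follows, ignoring logarithms. A late stage costs $\eta^2$ rounds, and doubling $\eta$ takes $\sqrt d$ stages. Thus $\eta$ reaches $d^{-1/4}\sqrt T$, and Lemma 4.1 bounds the regret per round by $2d/\eta$.

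## 5 Algorithm for Exact Truthfulness with Bounded Rewards

Two tasks remain. The observations are coins rather than Gaussians, and the negligible errors must be removed from the gradient identity.

### 5.1 Responses Built from Coins

Let $\varphi$ be the standard normal density, let $\rho(u)=1/(\pi(1+u^2))$, and let $\mathrm{He}_s$ be the probabilists' Hermite polynomial. Set $\lambda=L/4$ and $\gamma=e^{-L/5}$, and define
$$g_s(u)=\varphi(u)\frac{\mathrm{He}_s(u+4\sqrt L)}{(4\sqrt L)^s},\qquad \kappa_s=(1-\gamma)g_s+\gamma\,g_s*\rho,\qquad f=(1-\gamma)\varphi+\gamma\,\varphi*\rho .$$
We write $\mathrm{Poi}_\lambda$ and $\mathrm{Bin}_{j,p}$ for the Poisson and binomial mass functions.

**Lemma 5.1.** Each $\kappa_s$ integrates to one, and the following hold.

(a) For every $p\ge0$, $\ \sum_s\mathrm{Poi}_{\lambda p}(s)\kappa_s(u)=f(u-p/\sigma)$.

(b) For $s\le j$, $\ \mathrm{Poi}_\lambda(j)\,|\kappa_s|\le10e^{-L/2}4^{L-j}\rho$.

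(c) For $s\le L$, we have $\kappa_s\ge e^{-3L/10}\rho$, and the mass of $\kappa_s$ outside $[-2\sqrt L,2\sqrt L]$ is negligible.

A *plan* draws a random seed, makes $B$ adaptive queries $x_1,\dots,x_B\in\mathcal K$, and returns a vector $O\in\mathbb R^d$ with $\|O\|\le T^2$. The queries and $O$ are functions of the seed and the responses. The *ideal value* $\Phi(\vartheta)$ is $\mathbb EO$ when the responses are $p(x_b)+\sigma\zeta_b$, with independent $\zeta_b\sim f$.

A *coin run* of a plan takes $BL$ rounds. For each $b$ it does the following.

1. Play $x_b$ exactly $L$ times.
2. Draw $M_b\sim\mathrm{Poi}_\lambda$ conditioned on $M_b\le L$. Let $S_b$ be the number of successes among the first $M_b$ coins.
3. Draw $u_b\sim\kappa_{S_b}$ and use $\sigma u_b$ as the response.

The last step is valid by Lemma 5.1(c). Let $\alpha=\sum_{j\le L}\mathrm{Poi}_\lambda(j)$. Integrating (b) shows that $1-\alpha$, and hence $\alpha^{-B}-1$, is negligible.

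### 5.2 A Truncation That Preserves Gradients

Capping each count at $L$ may destroy the gradient property. Capping their *sum* preserves it. For $M\in\mathbb Z_{\ge0}^B$, write $|M|=\sum_bM_b$ and define
$$Q_j(p,u)=\mathrm{Poi}_\lambda(j)\sum_s\mathrm{Bin}_{j,p}(s)\kappa_s(u),\qquad G_M(\vartheta)=\mathbb E_{\rm seed}\int O\prod_{b=1}^BQ_{M_b}(p(x_b),u_b)\,du .$$
Here $O$ and the $x_b$ are computed from the responses $\sigma u_1,\dots,\sigma u_B$. The *truncated value* of the plan is the polynomial $\Phi^\flat=\sum_{|M|\le BL}G_M$.

**Lemma 5.2.** (a) For every plan, $\Phi-\Phi^\flat$ is negligible on $\mathcal P$, and so are its first derivatives in the interior of $\mathcal P$.

(b) Suppose the sum of the ideal values of two plans is a $C^1$ function of $\theta$ alone, with symmetric Jacobian. Then the same holds for the sum of their truncated values.

**Lemma 5.3 (Replay).** After a coin run, one can use $BL$ further rounds to compute a weight $W$, bounded by a deterministic negligible number, such that
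$$\mathbb E[(1+W)O]=\alpha^{-B}\Phi^\flat(\vartheta).$$
Each of these rounds replays one of $x_1,\dots,x_B$. The number of replays of index $b$ is independent of the coin run and has mean $L$.

### 5.3 The Algorithm and Its Regret

Write $\tilde x=(1,x)$. Choose $x^0_1,\dots,x^0_B\in\mathcal K$ to maximize the determinant of $V_0=\sum_b\tilde x_b^0\tilde x_b^{0\top}$. Let $\hat\vartheta$ be the least-squares estimate from responses at these points. Under ideal responses, $\hat\vartheta-\vartheta$ has a law $\Xi$ that does not depend on $\vartheta$.

Let $D(\vartheta)=\Gamma(\theta)-\mathbb E\sum_bx_b$, where the expectation is for Algorithm 1 with ideal responses under $\vartheta$. This is a known function, and $\|D\|\le2dB\le T^2$. We use two plans.

- **Plan 1** draws $\xi\sim\Xi$, runs Algorithm 1 with $\langle\xi,\tilde x_b\rangle$ added to each response, and returns $O_1=\sum_bx_b$.
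- **Plan 2** queries $x_1^0,\dots,x_B^0$ and returns $O_2=D(\hat\vartheta)$.

Write $\xi=(\xi_0,\xi')$. The two ideal values add up to
$$\Phi_1(\vartheta)+\Phi_2(\vartheta)=\mathbb E\,\Gamma(\theta+\xi'),\tag{3}$$
whose Jacobian is symmetric and positive semidefinite.

> **Algorithm 2: Stationary exploration with exact correction**
>
> Set $\varepsilon=1/T$ and $\Lambda=(4-2\varepsilon)L$.
>
> 1. Perform a coin run of Plan 1 and its replay, obtaining $O_1$ and $W_1$.
> 2. With probability $1-\varepsilon$, play each $x_b$ another $2L$ times.
> 3. Otherwise:
>    - Perform a coin run of Plan 2 and its replay, obtaining $O_2$ and $W_2$. Compute $\bar O_2=\mathbb E[O_2\mid S_1,\dots,S_B]$ from the success counts of this run.
>    - Play a uniformly random $v\in\{\pm e_1,\dots,\pm e_d\}$ and observe its coin $Y$.
>    - Play $x_{\rm last}=(\Lambda/\varepsilon)\,(W_1O_1+\bar O_2+W_2O_2)+Yv/2$ once.
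> 4. Play $0$ in all remaining rounds.

**Theorem 5.4.** Algorithm 2 is well defined and has a convex potential. For an absolute constant $C$, its regret satisfies
$$R(T)\le C\big(d^{5/4}\sqrt T\log^{3/2}T+d^{5/2}\log^6T\big).$$

Since $R(T)\le T$ and $\min\{T,y\}\le\sqrt{Ty}$, Lemma 3.3 gives our main result.

**Theorem 5.5.** For every compact $\mathcal A\subset\mathbb R^d$ and every $T\ge2$, there is a truthful mechanism with regret $O(d^{5/4}\sqrt T\log^3T)$ in every environment and for all types. Truthful agents always have nonnegative utility, and expected payments are nonnegative.

## References

- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- M. Babaioff, R. Kleinberg and A. Slivkins. Multi-parameter mechanisms with implicit payment computation. EC, 2013. arXiv:1302.4138.
- M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. JACM, 2015.
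- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. SIAM J. Comput., 2014.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
- D. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. J. Chem. Phys., 1999.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
- Y. Chen, S. Feng and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.
- S. Chewi. The entropic barrier is $n$-self-concordant. Geometric Aspects of Functional Analysis, 2023.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
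- N. Gatti, A. Lazaric, M. Rocco and F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. Artificial Intelligence, 2015.
- Z. Huang and S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. FOCS, 2012.
- A. Kalai and S. Vempala. Simulated annealing for convex optimization. Math. Oper. Res., 2006.
- K. Kandasamy, J. Gonzalez, M. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. JMLR, 2023.
- R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. Math. Oper. Res., 2012.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
- M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
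- Y. Nesterov and A. Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. J. Math. Econ., 1987.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Missing Proofs

### A.1 Proof of Lemma 3.3

Run the algorithm with the reported total value as its reward. Fix the reports of the other agents. Take a cycle of reports of agent $i$, with corresponding parameters $\theta^0,\dots,\theta^k=\theta^0$. Under report $j$, the expected values of types $j$ and $j-1$ differ by $\langle\theta^j-\theta^{j-1},\nabla F(\theta^j)\rangle$. By convexity,
$$\sum_j\langle\theta^j-\theta^{j-1},\nabla F(\theta^j)\rangle\ge\sum_j\big(F(\theta^j)-F(\theta^{j-1})\big)=0 .$$
So the allocation is cyclically monotone in every environment. Apply Lemma B.4 with $\beta=1/(nT)$. ∎

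### A.2 Proof of Lemma 4.1

By Lemma B.1(a), the set $\{(x,v)\in\operatorname{int}\mathcal K\times\mathbb R^d:\|v\|<e^{-\psi(x)/d}\}$ is bounded and convex. Under the density proportional to $e^{\langle w,x\rangle}$ on this set, $x$ has law $\mu_w$. Lemma B.1(a) in dimension $2d$ gives the variance bound.

Consequently, the derivative of $s\mapsto\langle w,\bar x(sw)\rangle$ is at most $2d/s^2$. This function tends to $\max_{\mathcal K}\langle w,x\rangle$ as $s\to\infty$. Integrating over $[1,\infty)$ gives the second bound. ∎

### A.3 Proof of Lemma 4.2

**Step 1. Fisher information of $(z,u)$ about $x$.** Fix $v$ with $\|v\|_x=1$, and put $k=d+2$. With all matrices evaluated at $x$, set
$$\tilde v=H^{1/2}v,\qquad U=H^{1/2}(z-x),\qquad A=H^{-1/2}(\partial_vH)H^{-1/2}.$$
Lemma B.1(b) gives $\|A\|_{\rm op}\le2$.

The vector $2U$ has density proportional to $(1-\|\cdot\|^2)_+^k$. It therefore has the law of $G/\sqrt{\|G\|^2+S}$, where $G\sim N(0,I_d)$ and $S\sim\chi^2_{2k+2}$ are independent. Hence
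$$\partial_v\log q(z\mid x)=\frac{\operatorname{tr}A}2-4k\,\frac{U^\top AU-2\langle U,\tilde v\rangle}{1-4\|U\|^2}
=\Big(\frac{\operatorname{tr}A}2-\frac{k\,G^\top AG}S\Big)+\frac{4k\langle G,\tilde v\rangle\sqrt{\|G\|^2+S}}S .$$

We have $\mathbb E[k/S]=1/2$ and $\mathbb E[k^2/S^2]=k/(4(k-1))\le3/8$. Both terms on the right have mean zero. They are uncorrelated, because the first is even in $G$ and the second is odd. The variance of the first is at most
$$\tfrac38\cdot2\|A\|_F^2+\frac{(\operatorname{tr}A)^2}{4(k-1)}\le4d .$$
The variance of the second is
$$16\big((d+2)\,\mathbb E[k^2/S^2]+k\,\mathbb E[k/S]\big)\le14(d+2)\le42d .$$

Given $z$, the score of $u$ is $\langle v,u-\Sigma x\rangle$. It has mean zero and variance $d\|v\|_z^2\le4d$, by Lemma B.1(c). The total score thus has mean zero and variance at most $50d$.

**Step 2. Contraction.** Let $\phi(z,u)$ be continuous with compact support in $\operatorname{int}\mathcal K\times\mathbb R^d$. Set $(\mathcal Q\phi)(x)=\mathbb E[\phi\mid x]$. The density of $(z,u)$ is $C^1$ in $x$, so we may differentiate under the integral. By Cauchy–Schwarz and Step 1,
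$$(\partial_v\mathcal Q\phi)^2\le50d\,\|v\|_x^2\operatorname{Var}(\phi\mid x)\quad\text{for all }v.$$
For $x\sim\mu_w$, Lemma B.2 now gives
$$\operatorname{Var}(\mathcal Q\phi)\le50d\;\mathbb E\operatorname{Var}(\phi\mid x)=50d\,\big(\operatorname{Var}\phi-\operatorname{Var}(\mathcal Q\phi)\big).$$
Such functions $\phi$ are dense in $L^2$. So $\|\mathcal Q\|^2\le50d/(50d+1)$ on mean-zero functions. The claim follows from $P_w=\mathcal Q\mathcal Q^*$. ∎

### A.4 Proof of Lemma 4.3

The vectors $H(x)^{1/2}(a_j-a_j')/\sqrt2$ are independent, isotropic and log-concave. By Lemma B.3, the test in line 2 fails with probability at most $de^{-cL}$. When it succeeds, Lemma B.1(c) gives
$$2\eta^2\sigma^2V^{-1}\preceq\frac{2\eta^2\sigma^2}mH(x)\preceq\frac d4H(x)\preceq\Sigma ,$$
so line 3 is valid.

Given $z$ and the queried points, $\hat\theta\sim N(\theta,2\sigma^2V^{-1})$. Thus $y\sim N(\eta\theta+\Sigma x,\Sigma)$, which is the law of $w+u$ for $w=\eta\theta$. Finally, each query has law $\nu_x$ and hence mean $x$. ∎

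### A.5 Proof of Lemma 4.4

Write $\mu=\mu_{\eta_r\theta}$ and $\mu'=\mu_{\eta_{r+1}\theta}$. Let $(X,E)$ have the common law of the pairs $(X_j,E_j)$, and let $\bar E=\mathbb EE$.

**Step 1. Concentration.** The variable $E$ is $\delta\eta_rp(X)$ plus independent Gaussian noise of variance at most $\delta^2d/8$. For $|s|\le L/2$ we have $1+s\delta\ge1/2$. By Lemma 4.1, the variance of $\delta\eta_rp(x)$ under $\mu_{(1+s\delta)\eta_r\theta}$ is then at most $8\delta^2d$. Integrating twice in $s$ gives
$$\log\mathbb Ee^{s(E-\bar E)}\le\big(4+\tfrac1{16}\big)s^2\delta^2d\le2 .$$
Taking $s=\pm L/2$ shows that $\mathbb P(|E-\bar E|>\frac12)$ and $\mathbb E[e^{E-\bar E};\,E-\bar E>\frac12]$ are negligible.

**Step 2. Independent samples.** Except with negligible probability, $h$ is one of the at most three integers in $[\bar E+\frac12,\bar E+\frac52]$. Fix such an integer and define
$$a_h(x)=\mathbb E[\min\{1,e^{E-h}\}\mid X=x],\qquad a_h^0(x)=\mathbb E[e^{E-h}\mid X=x].$$
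The measure $a_h^0\mu$ is proportional to $\mu'$. Its mass is at least $e^{-5/2}$, by Jensen's inequality. By Step 1, $\int(a_h^0-a_h)\,d\mu$ is negligible. So $a_h\mu$ has mass at least $1/20$, and its normalization is negligibly close to $\mu'$.

If the $X_j$ were independent, all $L$ candidates would be rejected with probability at most $(19/20)^L$, and the lemma would follow.

**Step 3. Dependent samples.** Fix $h$, an index $j$ and a measurable set $J$. Consider the event that the threshold is $h$, the first accepted index is $j$, and $X_j\in J$. Its probability has the form $\mathbb E\prod_{i\le j}\phi_i(X_i)$ with $0\le\phi_i\le1$.

Write this expectation using multiplication operators and $j$ copies of $P_{\eta_r\theta}^{dL}$. All of these are contractions of $L^2(\mu)$. By Lemma 4.2, each copy of $P_{\eta_r\theta}^{dL}$ is within $e^{-L/51}$ of the projection onto constants. Replacing the copies one at a time gives the independent case and changes the probability by at most $Le^{-L/51}$.

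Summing over at most $3L$ pairs $(h,j)$ shows that the new $X_0$ lies in $J$ with probability at least $\mu'(J)$ minus a negligible amount. This holds for every $J$. ∎

### A.6 Proof of Theorem 4.5

For $\|\theta\|\le T^2$, the logarithm of the density ratio between $\mu_0$ and $\mu_{\eta_0\theta}$ is at most $2dT^2e^{-L}$ in absolute value. There are at most $T$ steps and at most $T$ selections. By Lemmas 4.2–4.4, each adds a negligible total variation error. Every state in stage $r$ is therefore negligibly close in law to $\mu_{\eta_r\theta}$. Each query has such a state as its conditional mean, and $\|x\|\le d$ on $\mathcal K$. This proves the first claim.

Stage $r$ makes $m_r(2dL^2+L+1)$ queries. Multiplied by $L$, this number lies between $\eta_r^2$ and $C(d^2L^4+L^2\eta_r^2)$. So every stage that is started has $\eta_r\le2\sqrt T\le e^L$, and hence $r\le4L/\delta$. If query $b$ belongs to stage $r$, summing over the stages up to $r$ gives
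$$bL\le C\big(d^{5/2}L^6+\sqrt d\,L^3\eta_{(b)}^2\big).$$
Thus either $bL\le2Cd^{5/2}L^6$, or $1/\eta_{(b)}\le\sqrt{2C}\,d^{1/4}L^{3/2}(bL)^{-1/2}$. Summing over $b$ and using $BL\le T$ proves (2). ∎

### A.7 Proof of Lemma 5.1

Let $Z\sim N(0,1)$. The identity $\mathrm{He}_s(x)=\mathbb E(x+iZ)^s$ gives
$$g_s(u)=\varphi(u)\,\mathbb E\Big(1+\frac{u+iZ}{4\sqrt L}\Big)^s .$$
For $u\sim\varphi$, the law of $u+iZ$ is rotation invariant. Hence $\int g_s=\int\kappa_s=1$.

**(a)** The Poisson average of $g_s(u)$ is $\varphi(u)\,\mathbb Ee^{(p/\sigma)(u+iZ)}=\varphi(u-p/\sigma)$. The series converges absolutely in $L^1$, so it may also be convolved with $\rho$.

**(b)** Put $v=(|u|+|Z|)/(4\sqrt L)$ and
$$\bar g(u)=\varphi(u)\,\mathbb Ee^{Lv}\le2e^{L/32}\varphi(u)e^{\sqrt L|u|/4}.$$
We have $2\varphi(u)e^{u^2/4}\le5\rho(u)$ and $\sqrt L|u|/4\le u^2/4+L/16$. Hence $\bar g\le5e^{3L/32}\rho$.

For $s\le j$ we have $|g_s|\le\varphi\,\mathbb E(1+v)^j$. Also $(L(1+v))^j/j!\le e^{L(1+v)}$. Therefore
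$$\mathrm{Poi}_\lambda(j)\,|g_s|\le4^{-j}e^{3L/4}\bar g\le5e^{-L/2}4^{L-j}\rho,$$
because $\log4-27/32>1/2$. The claim follows from $\rho*\rho\le2\rho$.

**(c)** Let $s\le L$ and $I=[-2\sqrt L,2\sqrt L]$. For $x\ge2\sqrt L$, the recurrence $\mathrm{He}_{j+1}=x\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$ shows by induction that $\mathrm{He}_{j+1}(x)/\mathrm{He}_j(x)\ge x/2$ for $j\le L$. So $g_s\ge0$ on $I$.

Outside $I$ we have $\sqrt L|u|/4\le u^2/4-L/2$, and hence $|g_s|\le\bar g\le5e^{-2L/5}\rho$. In particular $\int_Ig_s\ge1/2$ and $\|g_s\|_1\le2$.

For $u\in I$ and all $y$, we have $\rho(y-u)\ge\rho(y)/(2(1+u^2))\ge\rho(y)/(10L)$. Thus
$$\kappa_s\ge\Big(\frac{\gamma}{20L}-10e^{-2L/5}\Big)\rho\ge e^{-3L/10}\rho .$$
The mass of $\kappa_s$ outside $I$ is at most $5e^{-2L/5}+2\gamma$. ∎

### A.8 Proof of Lemma 5.2

Lemma 5.1(b) bounds $Q_j$. We also have $\sum_s|\partial_p\mathrm{Bin}_{j,p}(s)|\le2j$ and $\|\tilde x\|\le2d$. So on $\mathcal P$, for $M\ne0$, the vector $G_M$ and each of its first partial derivatives have norm at most
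$$4dT^2|M|\prod_{b=1}^B\big(10e^{-L/2}4^{L-M_b}\big).\tag{4}$$

For $0<t<4$, Poisson thinning and Lemma 5.1(a) give
$$\sum_jt^jQ_j(p,u)=e^{(t-1)\lambda}f(u-tp/\sigma).$$
Set $A_k=\sum_{|M|=k}G_M$. Then, for $\vartheta\in\mathcal P$,
$$\sum_{k\ge0}t^kA_k(\vartheta)=e^{(t-1)\lambda B}\,\Phi(t\vartheta).\tag{5}$$
Lemma 5.1(b) justifies exchanging the sums and integrals. By (4), the series can be differentiated term by term in the interior of $\mathcal P$.

**(a)** At $t=1$, (5) gives $\Phi-\Phi^\flat=\sum_{|M|>BL}G_M$. Let $t_0=4L/(L+1)\ge2$. For $|M|>BL$ we have $|M|\le BL\,t_0^{|M|-BL}$. Moreover, $\sum_{j\ge0}(t_0/4)^{j-L}\le e(L+1)$. The sum of (4) over $|M|>BL$ is therefore at most
$$4dT^3\big(10e(L+1)e^{-L/2}\big)^B,$$
which is negligible.

**(b)** Add the identities (5) for the two plans. Apply either the derivative in $\theta_0$ or the antisymmetric part of the Jacobian in $\theta$. In both cases the right side vanishes for all $t\in(0,4)$. Every coefficient on the left therefore vanishes in the interior of $\mathcal P$.

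This interior is nonempty and the coefficients are polynomials, so they vanish identically. Summing over $k\le BL$ proves the claim. ∎

### A.9 Proof of Lemma 5.3

Let $\tau=e^{-L/10}$ and $r_0=(1+\tau)^B-1$, which is negligible. Independently of the coin run, draw a nonempty set $J\subset[B]$ with probability $\tau^{|J|}/r_0$. For $b\in J$, draw independent integers $M_b'>L$ with $\mathbb P(M'_b=j)=3\cdot4^{L-j}$.

If $\sum_{b\in J}M_b'\le BL$, replay $x_b$ exactly $M'_b$ times for each $b\in J$, and let $S_b'$ count the successes. In either case, fill the unused rounds among the $BL$ by replaying uniformly random indices. The replay counts are exchangeable and independent of the coin run, so each has mean $L$.

Put $M_b'=M_b$ for $b\notin J$. Set $W=0$ if $|M'|>BL$, and otherwise set
$$W=r_0\prod_{b\in J}\frac{\mathrm{Poi}_\lambda(M_b')\,\kappa_{S_b'}(u_b)}{3\alpha\tau\,4^{L-M_b'}\,\kappa_{S_b}(u_b)} .$$
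By Lemma 5.1(b) and (c), each factor is at most $10e^{-L/10}/(3\alpha)\le1$ in absolute value. Hence $|W|\le r_0$.

Given the seed, the variables $(M_b,S_b,u_b)_{b\le B}$ have joint density
$$\prod_b\alpha^{-1}\,\mathrm{Poi}_\lambda(M_b)\,\mathrm{Bin}_{M_b,p(x_b)}(S_b)\,\kappa_{S_b}(u_b),\qquad M_b\le L .$$
So $\mathbb EO$ is $\alpha^{-B}$ times the sum of $G_M$ over $M\in\{0,\dots,L\}^B$.

Now compute $\mathbb E[WO]$. For $b\in J$ the factor $\kappa_{S_b}(u_b)$ cancels. The queries and the output depend only on the seed and $u$, so the remaining sum over $(M_b,S_b)$ equals one. Weighting by the law of $(M'_b,S_b')$ and summing over $S_b'$ leaves $Q_{M_b'}(p(x_b),u_b)/(\alpha\tau)$.

The probability of $J$ cancels the factor $r_0\tau^{-|J|}$. Thus $J$ contributes $\alpha^{-B}\sum G_{M'}$, where the sum is over all $M'$ with $|M'|\le BL$ and $\{b:M_b'>L\}=J$. Adding these contributions to $\mathbb EO$ gives $\alpha^{-B}\Phi^\flat$. ∎

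### A.10 Proof of Theorem 5.4

**Step 1. The design.** We use the classical exchange argument. For $x\in\mathcal K$ let $\ell=\tilde x^\top V_0^{-1}\tilde x$, and let $\ell_b$ be the same quantity at $x^0_b$. Replacing $x_b^0$ by $x$ multiplies $\det V_0$ by
$$(1-\ell_b)(1+\ell)+(\tilde x^\top V_0^{-1}\tilde x_b^0)^2\le1 .$$
Summing over $b$ gives $(B-d)\ell\le d+1$. Since $B\ge2d$,
$$\tilde x^\top V_0^{-1}\tilde x\le4d/B\qquad\text{for all }x\in\mathcal K.\tag{6}$$

**Step 2. The last play is feasible.** Ideal responses can be coupled to equal Gaussian responses except with probability $B\gamma$. By Theorem 4.5, $D(\vartheta)$ is therefore negligible whenever $\|\theta\|\le T^2$.

Condition on any success counts in the coin run of Plan 2. By Lemma 5.1(c), all responses lie in $[-32,32]$ except with negligible probability. In that case $\hat\vartheta^\top V_0\hat\vartheta\le32^2B$. By (6), the fitted function is at most $64\sqrt d$ in absolute value on $\mathcal K$. Since $\mathcal K$ contains the unit ball, the fitted slope has norm at most $64\sqrt d\le T^2$.

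Thus $\bar O_2$ is negligible for all values of the counts. Together with Lemma 5.3, this gives $\|x_{\rm last}\|\le1$, so $x_{\rm last}\in\mathcal K$. Lines 1–3 use at most $4BL+2\le T$ rounds.

**Step 3. The potential.** By Lemma 5.3, a coin run together with its replay has expected total action $2L\,\mathbb E\sum_bx_b$. Also $\mathbb E[Yv]=\theta/d$. The expected total action of Algorithm 2 is therefore
$$\begin{aligned}N(\vartheta)&=\Lambda\,\mathbb EO_1+2\varepsilon L\sum_bx_b^0+\Lambda\,\mathbb E\big[W_1O_1+(1+W_2)O_2\big]+\frac{\varepsilon\theta}{2d}\\&=\Lambda\alpha^{-B}\big(\Phi_1^\flat+\Phi_2^\flat\big)+2\varepsilon L\sum_bx_b^0+\frac{\theta}{2dT}.\end{aligned}$$

By (3) and Lemma 5.2(b), $N$ is a polynomial in $\theta$ alone with symmetric Jacobian. Hence $N=\nabla F(\theta)$ for a polynomial $F$.

By (3) and Lemma 5.2(a), the Jacobian of the first term is, on $\mathcal P$, a positive semidefinite matrix plus a negligible error. The Jacobian $I/(2dT)$ of the last term dominates this error. So $F$ is convex on the set of admissible $\theta$.

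**Step 4. The regret.** Each round has regret at most one. Line 3 contributes at most $\varepsilon T=1$ in expectation, and line 4 at most $4L+2$. The remaining regret is
$$\Lambda\Big(B\max_{x\in\mathcal K}\langle\theta,x\rangle-\langle\theta,\mathbb EO_1\rangle\Big).$$
By Lemmas 5.2(a) and 5.3, $\mathbb EO_j-\Phi_j$ is negligible for $j=1,2$. By Step 2, $\mathbb EO_2$ is negligible. So (3) lets us replace $\mathbb EO_1$ by $\mathbb E\Gamma(\theta+\xi')$ at negligible cost.

Let $\omega=\max_{x,x'\in\mathcal K}\langle\xi',x-x'\rangle$. By Lemma 4.1, the point $\bar x(\eta(\theta+\xi'))$ has regret at most $\min\{1,2d/\eta+\omega\}$ under $\theta$. Consequently,
$$R(T)\le4L\sum_b\min\{1,2d/\eta_{(b)}\}+4LB\,\mathbb E\min\{1,\omega\}+4L+4 .$$

By (6), $\omega\le4\sqrt{d/B}\,(\xi^\top V_0\xi)^{1/2}$. For Gaussian responses, $\mathbb E\,\xi^\top V_0\xi=\sigma^2(d+1)$. The coupling of Step 2 then gives
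$$\mathbb E\min\{1,\omega\}\le6\sigma d/\sqrt B+B\gamma .$$
The second term in the regret bound is thus $O(d\sqrt{BL})=O(d\sqrt T)$. The first is bounded by (2). ∎

## B Technical Lemmas

**Lemma B.1 (Entropic barrier).** For every convex body in $\mathbb R^d$, the following hold.

(a) (Chewi, 2023.) Under the density proportional to $e^{\langle w,x\rangle}$ on the body, $\operatorname{Var}\langle w,x\rangle\le d$ for all $w$. Equivalently, $e^{-\psi/d}$ is concave.

(b) (Bubeck and Eldan, 2015.) The function $\psi$ is a smooth barrier with $|\nabla^3\psi(x)[v,u,u]|\le2\|v\|_x\|u\|_x^2$.

(c) (A consequence of (b); Nesterov and Nemirovskii, 1994.) If $\|z-x\|_x\le1/2$, then $z$ is an interior point and $H(x)/4\preceq H(z)\preceq4H(x)$.

**Lemma B.2 (Brascamp and Lieb, 1976).** Let $\mu\propto e^{-V}$ be a probability measure on an open convex set, with $V\in C^2$ and $\nabla^2V\succ0$. Every bounded $C^1$ function $g$ satisfies
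$$\operatorname{Var}_\mu g\le\mathbb E_\mu\big[\nabla g^\top(\nabla^2V)^{-1}\nabla g\big].$$

**Lemma B.3.** Let $v_1,\dots,v_m$ be i.i.d. isotropic log-concave vectors in $\mathbb R^d$. Then $\sum_jv_jv_j^\top\succeq(m/2)I$ except with probability at most $de^{-cm/d}$.

*Proof.* Log-concave marginals have bounded kurtosis, so $\mathbb E(vv^\top)^2\preceq CdI$. For $s=1/(2Cd)$, it follows that
$$\mathbb Ee^{-svv^\top}\preceq\big(1-s+Cds^2/2\big)I\preceq e^{-3s/4}I .$$
The matrix Laplace transform bound (Tropp, 2012, Theorem 3.6) then bounds the failure probability by $de^{sm/2}e^{-3sm/4}$. ∎

**Lemma B.4 (Babaioff et al., 2013, Theorem 3.1).** Suppose values are nonnegative and type spaces are closed under scaling by $[0,1]$. Suppose an allocation rule is cyclically monotone in expectation in every environment. For each $\beta\in(0,1)$, there is a truthful mechanism that calls this rule once and reproduces its allocation with probability at least $1-n\beta$. Its payments use only observed information and are nonnegative in expectation. A truthful agent has nonnegative utility in every realization.

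## C Limitation

- We do not determine the optimal dependence on $d$. A factor $d^{1/4}$ remains between Theorem 5.5 and the lower bound. It comes from the $\sqrt d$ cooling stages needed to double $\eta$.
- The result is statistical. We make no claim about the running time needed to sample from (1) or to evaluate $\bar O_2$ exactly.
- The payment rule of Lemma B.4 gives large rebates with small probability.
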